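# Output Codes Create Hard Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-correcting output codes have much better error transformation bounds than one-against-all, but they are suspected of creating binary problems that are harder to learn. We prove that this cost is unavoidable. Assuming that learning parity with noise is hard, we construct a noise-free $n$-class problem whose one-against-all subproblems are learnable in polynomial time under every distribution. Under one distribution, however, examples from the binary problems with at least two labels on each side, even taken together, do not let any efficient learner beat random guessing. As a consequence, Weighted One-Against-All, with error ratio $\frac{(n-1)(n+2)}{2n}$, is exactly optimal among nonadaptive reductions whose binary problems are efficiently learnable whenever the one-against-all problems are.

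## Introduction

A reduction solves an $n$-class prediction problem by training binary classifiers and combining their answers. A standard measure of its quality is the *error ratio*, the factor by which the multiclass error can exceed the average binary error.

One-against-all has error ratio $n-1$. Beygelzimer, Langford, & Zadrozny (2005) showed that weighting false negatives more heavily than false positives lowers this to $\frac{(n-1)(n+2)}{2n}$. Their reduction is called Weighted One-Against-All (WOA). Error-correcting output codes (Dietterich & Bakiri 1995) merge many labels on each side of every binary problem and achieve a ratio of 4 (Guruswami & Sahai 1999).

The case for WOA therefore rests on an empirical claim made by its authors: the codes needed for a small ratio turn easy multiclass problems into hard binary ones. Experiments give some support to this claim (Rifkin & Klautau 2004), and Beygelzimer *et al.* (2016) ask for a theory of reductions that accounts for such effects.

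The closest theoretical result is due to Daniely, Sabato, & Shalev-Shwartz (2012). They show that a hypothesis class of VC dimension much smaller than $n$ cannot fit a random split of the labels. This leaves open whether a better code or a more powerful learner removes the difficulty.

We show that neither does. Under the learning parity with noise (LPN) assumption, for every $n\ge4$ there is one class of problems with the following properties.

1. Every one-against-all problem is PAC learnable in polynomial time, under every distribution. Thus WOA reaches arbitrarily small error.
2. Under a particular distribution, all binary problems with two or more labels on each side are hard at once, for any choice of weights. An efficient learner with independent samples from all of them has multiclass error $1-\frac1n$, up to a negligible term.
3. Under the same distribution, any nonadaptive reduction with a better ratio than WOA has average binary error bounded away from zero, when each binary problem has its own efficient learner. If the ratio is $o(n)$, the reduction's error bound evaluates to at least $1-o(1)$.

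The construction is more general. We can prescribe any family of label sets, and make a binary problem easy exactly when one of its sides lies inside a prescribed set.

The main difficulty is making all merged problems hard together. If $P_i$ is the feature distribution of class $i$ and $P_{ij}=(P_i+P_j)/2$, then $P_1=P_{12}+P_{13}-P_{23}$. So the merged problems jointly determine every class, and any statistical query (Kearns 1998) about a class can be answered from them. The obstacle has to be computational. It is also not enough to define each class by low-degree equations, since their products give low-degree equations for a union.

We instead let each label *exclude* a value of a secret function of the features. Merging labels turns the exclusion into a mere bias, which we show to be useless under LPN. The secret function is designed so that any sufficiently large polynomial number of exclusions, however they are selected, narrows the secret to a short list.

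Codes and cryptography have been combined to separate learning models before (Degwekar, Nakkiran, & Vaikuntanathan 2019; Blanc *et al.* 2025). Our decoder uses linearization, as in Arora & Ge (2011), and the cube-counting argument of Gowers (2001). Our hardness proof uses the key-dependent encryption trick of Applebaum *et al.* (2009), extended by a randomized encoding (Ishai & Kushilevitz 2000) as in Applebaum (2011). It also inverts a noise operator, as in Natarajan *et al.* (2013). Golowich, Moitra, & Rohatgi (2024) give a related reduction for parities with dependent noise.

After fixing notation, we show that a small error ratio forces a reduction to merge labels. We then describe the construction, prove its easy and hard halves, and combine the results.

## Basic Notions

The number of labels $n\ge 3$ is fixed, $[n]=\{1,\dots,n\}$, logarithms are base 2, and $I(\cdot)$ is the indicator function.

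A *question* is a rational vector $\phi\in[-1,1]^n$ with at least one positive and one negative entry. Its *sides* are $\{y:\phi(y)>0\}$ and $\{y:\phi(y)<0\}$. It maps an example $(x,y)$ to the binary example $(x,\operatorname{sign}\phi(y))$ with importance $|\phi(y)|$.

As in WOA, importances are removed by Costing (Zadrozny, Langford, & Abe 2003), which keeps the example with probability $|\phi(y)|$. If $(x,y)\sim D$, the kept binary examples have a distribution that we denote by $D_\phi$. For $\sigma=\pm1$ we write
$$\phi_\sigma(y)=\max\{\sigma\phi(y),0\},\qquad W_\sigma(\phi)=\frac1n\sum_y\phi_\sigma(y).$$

A *reduction* is a list of questions $\phi^1,\dots,\phi^L$, in which every label has nonzero importance somewhere, together with a possibly randomized decoder $g:\{\pm1\}^L\to[n]$. This includes the ternary codes of Allwein, Schapire, & Singer (2000), with arbitrary weights. Binary classifiers $h=(h_1,\dots,h_L)$ have average error
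$$\epsilon(h,D)=\frac{\sum_j E_D\big[|\phi^j(y)|\,I(h_j(x)\ne\operatorname{sign}\phi^j(y))\big]}{\sum_j E_D|\phi^j(y)|}.$$
The *error ratio* is the least $\rho$ such that $\Pr_D[g(h(x))\ne y]\le\rho\,\epsilon(h,D)$ for all $D$ and $h$.

**Efficient Learning** A *concept class* consists, for each size parameter $d$, of functions $f:X_f\to[n]$ computed by circuits of size polynomial in $d$. The domain $X_f$ is a set of bit strings and may depend on $f$, as it does for large-margin classifiers (see Alon *et al.* 2021). A distribution is *realizable* if $x$ has an arbitrary distribution on some $X_f$ and $y=f(x)$.

A question $\phi$ is *easy* for the class if one algorithm, for every realizable $D$ for which $D_\phi$ is defined, uses examples from $D_\phi$ to find a circuit with error at most $\varepsilon$ on $D_\phi$. It must succeed with probability $1-\delta$ in time polynomial in $d$, $1/\varepsilon$ and $1/\delta$. Since $D$ is arbitrary, easiness depends only on the two sides and survives deleting labels from them. Efficient learnability of the multiclass problem is defined in the same way.

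**The LPN Assumption** Let $\eta=1/\lceil\log d\rceil$ and let $w\in\mathbb F_2^d$ be uniform. An *LPN sample* is a pair $(a,\langle a,w\rangle+e)$, where $a$ is uniform and $e=1$ with probability $\eta$. We assume that no probabilistic polynomial-time algorithm distinguishes a source of independent LPN samples from a source of uniform strings, except with negligible advantage $d^{-\omega(1)}$ (Blum *et al.* 1993). Since noise can be added, this follows from the same assumption at any lower rate, such as $d^{-1/2}$.

## Small Error Ratios Require Dense Questions

WOA asks one question per label $i$, with $\phi^i(i)=\frac{n-1}{n}$ and $\phi^i(y)=-\frac12$ for $y\neq i$. It predicts uniformly among the labels whose classifiers say "yes," or among all labels if none does.

We recall its analysis. On each example, the probability of a multiclass error is at most the importance of the binary mistakes:

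- If there are only $j$ false positives, it is $\frac j{j+1}\le\frac j2$.
- If there is only a false negative, it is $\frac{n-1}n$.
- If both kinds of mistake occur, their importance is at least 1.

The total importance per example is $\frac{n-1}n+\frac{n-1}2$, so this bounds the error ratio.

Call a question *$s$-sparse* if one of its sides has at most $s$ labels, and *$s$-dense* otherwise. For $1\le s<n$, define
$$\nu_s=\frac{n-1}s,\qquad \rho_s=\frac{n-1}n+\frac{\nu_s}2,\qquad \mu_s=\frac{\sum_{j:\ \phi^j\text{ is }s\text{-dense}}\min_\sigma W_\sigma(\phi^j)}{\sum_j\sum_\sigma W_\sigma(\phi^j)}.$$
Thus $\rho_1$ is the bound for WOA. Under uniform labels, $\mu_s$ is the average error of classifiers that are perfect on sparse questions and give the best constant answer on dense ones.

**Theorem 1.** (Weight on dense questions) *Every reduction with finite error ratio $\rho$ satisfies*
$$\rho\,\mu_s\ \ge\ \max\left\{\frac{\rho_s-\rho}{\nu_s+1},\ 1-2\sqrt{\rho/\nu_s}\right\}.$$

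*Proof.* For each sparse question $\phi^j$, choose a side $S_j$ with at most $s$ labels. Under uniform labels, let $a$ be the fraction of all importance carried by the chosen sides. Let $b$ be the fraction carried by the opposite sides of these questions. Then $a+b+\mu_s\le1$.

Let the feature be a set $Z\subseteq[n]$. Each dense question is answered with its heavier side. A sparse question $\phi^j$ is answered with the side $S_j$ exactly when $S_j$ meets $Z$.

First take $Z=\emptyset$ and $y$ uniform. The decoder knows nothing about $y$, and the average binary error is $\mu_s+a$. Hence
$$\frac{n-1}n\le\rho(\mu_s+a).\tag{1}$$

Next take $Z$ to be a uniform set of size $q$, and $y$ uniform in $Z$. The decoder errs with probability at least $1-1/q$. A sparse question is answered incorrectly only if $y$ is on the side opposite $S_j$ and $S_j$ meets $Z\setminus\{y\}$. Given $y$, the latter event has probability at most $(q-1)/\nu_s$. Hence
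$$1-\frac1q\le\rho\Big(\mu_s+\frac{(q-1)b}{\nu_s}\Big).\tag{2}$$

Multiplying (2) with $q=2$ by $\nu_s$ and adding (1) gives $\rho_s\le(\nu_s+1)\rho\mu_s+\rho$, which is the first bound. For the second, use $q=\lceil\sqrt{\nu_s/\rho}\,\rceil$ in (2). This choice has $q\le n$, because (1) implies $\rho\ge\frac12$. ∎

## The Construction

Fix a nonempty family $\mathcal E$ of subsets of $[n]$. The main example is the family of singletons.

Let $k=1+\lceil\log|\mathcal E|\rceil$. Assign a set $E_z$ to each $z\in\mathbb F_2^k$ so that $E_z=\emptyset$ when $z_1=0$, and the remaining $E_z$ list the members of $\mathcal E$, possibly with repetitions. Implicit constants may depend on $n$ and $k$. Set
$$R=\lfloor\sqrt{\log d}\rfloor,\qquad K=2kR,\qquad\lambda=\lceil(\log d)^{5/4}\rceil.$$
These choices ensure that $\eta K\to0$, that $2^K=d^{o(1)}$, and that $\log d\ll\lambda\ll R\log d$.

**The Secret Function** Let $\Omega$ be the set of tuples $A=(A_1,\dots,A_{2k})$ of $R\times d$ matrices over $\mathbb F_2$. For a secret $w\in\mathbb F_2^d$, write $Aw=(A_1w,\dots,A_{2k}w)\in\mathbb F_2^K$. For $u=(u_1,\dots,u_{2k})$ with each $u_j\in\mathbb F_2^R$, define
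$$\beta(u)=\big(\langle u_1,u_2\rangle,\dots,\langle u_{2k-1},u_{2k}\rangle\big)\in\mathbb F_2^k.$$
An example containing $A$ will never have its label in $E_{\beta(Aw)}$.

Let $\theta_y$ be the probability that $y\notin E_{\beta(u)}$ for uniform $u$. Since $\langle u_1,u_2\rangle=0$ with probability at least $\frac12$, we have $\theta_y\ge\frac12$. Define
$$\kappa(y,u)=\frac{I(y\notin E_{\beta(u)})}{4\theta_y}.$$
The nonzero values of $\kappa$ lie in $[\frac14,\frac12]$, and $E_u\,\kappa(y,u)=\frac14$ for every $y$.

**Encrypting a Label** Let $\mathbf 1_y\in\mathbb F_2^n$ be the $y$th unit vector. An *encoding* of $y$ is a pair $(v,T)$, where $v\in\mathbb F_2^K$ is uniform and $T:\mathbb F_2^K\to\mathbb F_2^n$ is a uniform table subject to $T(v)=\mathbf 1_y$. It has $M=K+n2^K$ bits.

Let $\operatorname{rep}(v,T)$ repeat each of these bits $d$ times. A *ciphertext* of $y$ is
$$(C,t)=\big(C,\ Cw+e+\operatorname{rep}(v,T)\big),$$
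where $C$ is a uniform $Md\times d$ matrix and $e$ consists of independent noise bits of rate $\eta$.

The function $\operatorname{Dec}_w$ takes majorities over the $M$ blocks of $t+Cw$ to obtain $(v,T)$. It returns the label indicated by $T(v)$, or label 1 if $T(v)$ is not a unit vector.

**Instances** Choose $w$ uniformly. For every index $r\in\{0,1\}^\lambda$, independently choose a uniform $A^{(r)}\in\Omega$ and a ciphertext $c_{r,y}$ of each label $y$. Put
$$x_{r,y}=(r,A^{(r)},c_{r,y}).$$

We need the tuples $A^{(r)}$ to be in general position. Viewing matrices as vectors, define
$$\Lambda(A)=(1,A_1)\otimes\cdots\otimes(1,A_{2k})\in\mathbb F_2^N,\qquad N=(Rd+1)^{2k},$$
and let $m=N^2$. For a set $J$ of indices, let
$$\Sigma_J=\big\{A\in\Omega:\ \Lambda(A)\in\operatorname{span}\{\Lambda(A^{(r)}):r\in J\}\big\}.$$
An instance is *good* if:

- (G1) $\operatorname{Dec}_w(c_{r,y})=y$ for all $r$ and $y$;
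- (G2) for every $y$, the average of $\kappa(y,A^{(r)}w)$ over $r$ is within $2^{-\lambda/4}$ of $\frac14$;
- (G3) for every set $J$ of $m$ indices, $\Sigma_J$ has density at least $2^{-2\lambda}$ in $\Omega$.

**Lemma 1.** *An instance is good except with negligible probability.*

*Proof.* By the Hoeffding and union bounds, (G1) fails with probability at most $n2^\lambda Me^{-\Omega(d)}$.

If $w\ne0$, the vectors $A^{(r)}w$ are independent and uniform. By Chebyshev's inequality, (G2) therefore fails with probability at most $2^{-d}+n2^{-\lambda/2}$.

If (G3) fails, there is a subspace of $\mathbb F_2^N$ whose preimage under $\Lambda$ has density below $2^{-2\lambda}$ and contains $A^{(r)}$ for $m$ indices $r$. There are at most $2^{N^2}$ subspaces and at most $2^{\lambda m}$ sets of indices. So this has probability at most $2^{N^2+\lambda m-2\lambda m}=2^{-(\lambda-1)m}$. ∎

A good instance defines the concept $f(x_{r,y})=y$ on the domain
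$$X_f=\{x_{r,y}:\ y\notin E_{\beta(A^{(r)}w)}\}.$$
By (G1), $f$ is computed by $\operatorname{Dec}_w$. These concepts form the class $\mathcal C^{\mathcal E}$.

The *hard distribution* $D^*$ of the instance gives $(x_{r,y},y)$ probability proportional to $\kappa(y,A^{(r)}w)$. It is realizable, and by (G2) its labels are uniform up to a negligible term.

## Learning from Exclusions

Every example with a label in $E_z$ tells us that $\beta(A^{(r)}w)\neq z$. Equivalently, $w$ is a zero of
$$Q_{A,z}(X)=\prod_{i=1}^k\big(1+z_i+\langle A_{2i-1}X,A_{2i}X\rangle\big)$$
for $A=A^{(r)}$. We regard $Q_{A,z}$ as a function on $\mathbb F_2^d$, represented by a multilinear polynomial of degree at most $2k$. The following algorithm solves these equations one coordinate at a time.

> **1 LIST-DECODE** (excluded value $z$, tuples $A^{(r)}$ for a set $J$ of $m$ indices)
>
> Let $\mathcal Q$ be the linear span of the functions $Q_{A^{(r)},z}$, $r\in J$.
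>
> Let $\mathcal L_0$ contain only the empty string.
>
> **for** $\ell=1,\dots,d$ **do**
> - Compute the subspace $\mathcal Q_\ell\subseteq\mathcal Q$ of functions depending only on $X_1,\dots,X_\ell$.
> - Let $\mathcal L_\ell$ be the set of strings in $\mathcal L_{\ell-1}\times\{0,1\}$ on which all of $\mathcal Q_\ell$ vanishes.
>
> Return $\mathcal L_d$.

Each $\mathcal Q_\ell$ is found by Gaussian elimination, so the only issue is the size of the lists. To bound it, we first show that a random quadratic form of low rank rarely vanishes on a large set.

**Lemma 2.** *Let $d$ be sufficiently large, let $S\subseteq\mathbb F_2^\ell$ have $d$ elements, and let $H,H'$ be independent uniform $R\times\ell$ matrices. Then*
$$\Pr\big[\langle Hp,H'p\rangle=0\text{ for all }p\in S\big]\le d^{-R/5}.$$

*Proof.* Call a vector in $\mathbb F_2^R$ *popular* if it equals $Hp$ for at least $\sqrt d$ points $p\in S$.

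Suppose first that there are at least $R/2$ linearly independent popular vectors. The preimages in $S$ of each one span a space of dimension at least $\frac12\log d$. Hence the tensors $(Hp)\otimes p$, for $p\in S$, span a space of dimension at least $\frac R4\log d$. Given $H$, the value $\langle Hp,H'p\rangle$ is a uniformly random linear functional of $(Hp)\otimes p$. It vanishes on all of $S$ with probability at most $d^{-R/4}$.

Otherwise, the popular vectors lie in a subspace $U$ of dimension below $R/2$. At most $2^R\sqrt d\le d/2$ points have unpopular images, so $H$ maps at least half of $S$ into $U$. We bound the probability of this event for a fixed $U$.

Draw $q=\lfloor\log d\rfloor-2$ points independently and uniformly from $S$. When the event holds, the points are linearly independent and all map into $U$ with probability at least $4^{-q}$. This is because, at each step, the span of the earlier points has at most $d/4$ elements. On the other hand, a uniform $H$ maps $q$ fixed linearly independent points into $U$ with probability at most $2^{-qR/2}$. So the event has probability at most $4^q2^{-qR/2}$.

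There are at most $2^{R^2}\le d$ choices of $U$. The total probability is therefore at most
$$d^{-R/4}+d^3(d/8)^{-R/2}\le d^{-R/5}.\qquad∎$$

**Lemma 3.** *Let $d$ be sufficiently large and let the instance be good. If $\beta(A^{(r)}w)\ne z$ for all $r\in J$, then LIST-DECODE runs in polynomial time and returns fewer than $d^k$ strings, one of which is $w$.*

*Proof.* Every function in $\mathcal Q$ vanishes at $w$, so $w\in\mathcal L_d$. It suffices to show that $|\mathcal L_\ell|<d^k$ for each $\ell$.

Let $\mathcal G$ be the additive group of $R\times d$ matrices that vanish outside the first $\ell$ columns. Draw $H_1,\dots,H_{2k}$ independently and uniformly from $\mathcal G$, and put
$$P_H(X)=\prod_{i=1}^k\langle H_{2i-1}X,H_{2i}X\rangle.$$
We first show that
$$\Pr_H[P_H\in\mathcal Q_\ell]\ \ge\ 2^{-2\cdot4^k\lambda}.\tag{3}$$

Let $\Sigma^0=\Sigma_J$. Let $\Sigma^j$ consist of those $A\in\Sigma^{j-1}$ that remain in $\Sigma^{j-1}$ when $H_j$ is added to $A_j$. Partition $\Omega$ into the cosets of $\mathcal G$ acting on the $j$th matrix. Given $\Sigma^{j-1}$, the expected density of $\Sigma^j$ is the average, over these cosets, of the squared density of $\Sigma^{j-1}$ in the coset. Convexity gives
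$$E[\operatorname{density}(\Sigma^j)]\ge\big(E[\operatorname{density}(\Sigma^{j-1})]\big)^2.$$
By (G3), the set $\Sigma^{2k}$ is thus nonempty with probability at least $(2^{-2\lambda})^{4^k}$.

Suppose $A\in\Sigma^{2k}$. Then all the tuples $A^\omega=(A_j+\omega_jH_j)_{j\le 2k}$, for $\omega\in\{0,1\}^{2k}$, belong to $\Sigma_J$. For each $X$, the value $Q_{A,z}(X)$ is affine in each matrix $A_j$ separately, so it is a linear function of $\Lambda(A)$. By the definition of $\Sigma_J$, every $Q_{A^\omega,z}$ therefore belongs to $\mathcal Q$.

Now sum these functions over $\omega$. The sum factors over $i$, and the four terms in the $i$th factor add up to $\langle H_{2i-1}X,H_{2i}X\rangle$. Thus $P_H\in\mathcal Q$. Since $P_H$ depends only on the first $\ell$ coordinates, (3) follows.

Suppose now that $|\mathcal L_\ell|\ge d^k$. Take $d^k$ of its points and divide them into groups of size $d$. By Lemma 2, except with probability $d^{k-1-R/5}$, every group contains a point at which the first factor of $P_H$ equals 1. Keep one such point from each group, regroup the $d^{k-1}$ survivors, and repeat with the second factor, which is independent of the first. After $k$ rounds we have a point of $\mathcal L_\ell$ at which $P_H=1$.

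Every member of $\mathcal Q_\ell$ vanishes on $\mathcal L_\ell$, so
$$\Pr_H[P_H\in\mathcal Q_\ell]\le k\,d^{\,k-1-R/5}=2^{-\Omega((\log d)^{3/2})}.$$
This contradicts (3), because $\lambda=O((\log d)^{5/4})$. ∎

**Theorem 2.** (Easy questions) *If a side of $\phi$ is contained in a member of $\mathcal E$, then $\phi$ is easy for $\mathcal C^{\mathcal E}$.*

*Proof.* By symmetry, suppose that the positive side is contained in $E_z$. We give a polynomial-time online learner that makes polynomially many mistakes on any sequence of examples from $X_f$ with labels on the two sides. Any such learner yields a polynomial-time PAC learner (Littlestone 1989).

The learner begins by predicting "negative" on everything except the positive examples it has stored. It stores the example after each mistake. The domain has at most $n$ points per index, so after $nm$ mistakes the learner holds positive examples with $m$ distinct indices $r$. Each satisfies $\beta(A^{(r)}w)\ne z$.

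The learner now runs LIST-DECODE. From then on, it takes the first remaining candidate $w'$ and predicts "positive" exactly when $\operatorname{Dec}_{w'}$ returns a label on the positive side. It discards $w'$ after a mistake. By Lemma 3 and (G1), $w$ is on the list and is never discarded. There are at most $nm+d^k$ mistakes in all.

For the finitely many $d$ not covered by Lemma 3, the domain has bounded size and storing examples suffices. ∎

## Hardness of Merged Labels

We now show that the questions not covered by Theorem 2 are useless, even in combination.

**Theorem 3.** (Joint hardness) *Assume LPN. Let $\Phi$ be any fixed finite set of questions, none of whose sides is contained in a member of $\mathcal E$. Suppose a probabilistic polynomial-time algorithm draws independent examples from the distributions $D^*_\phi$, $\phi\in\Phi$, and outputs a circuit $h$ with values in $\{0,1\}$. Then for every label $i$,*
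$$\Big|\Pr[h(x)=1,\ y=i]-\tfrac1n\Pr[h(x)=1]\Big|$$
*is negligible. The probabilities are over a random good instance, the run of the algorithm, and a fresh example $(x,y)\sim D^*$.*

*Proof.* We rewrite the experiment so that it can be run from LPN samples, and then replace those samples by uniform strings. All coin biases below can be implemented to within $2^{-d}$.

*Step 1: Fresh trials.* An example from $D^*_\phi$ is produced by repeating the following trial until it accepts. Draw $r$ and $y$ uniformly, accept with probability $\kappa(y,A^{(r)}w)|\phi(y)|$, and output $(x_{r,y},\operatorname{sign}\phi(y))$.

Given $A^{(r)}w=u$, a trial accepts with sign $\sigma$ with probability
$$\pi_\sigma(u)=\frac1n\sum_y\kappa(y,u)\phi_\sigma(y).$$
Let $\tau$ be the smallest nonzero importance in $\Phi$. Each side contains a label outside $E_{\beta(u)}$. Hence, for all $u$,
$$\pi_\sigma(u)\ge\frac\tau{4n},\qquad\pi_{+1}(u)+\pi_{-1}(u)\le\frac12.\tag{4}$$
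We may therefore allow only $d$ trials per example, at negligible cost.

By (G2), up to a negligible term,
$$\Pr[h(x)=1,\ y=i]=\frac4n\,E\big[\kappa(i,A^{(r)}w)\,h(x_{r,i})\big],\tag{5}$$
where $r$ is a fresh uniform index. By Lemma 1, dropping the conditioning on a good instance changes the right side negligibly.

The experiment uses polynomially many uniform indices, and $2^\lambda$ is superpolynomial. So the indices are distinct except with negligible probability. We may thus let each trial, and the final test, use a fresh uniform $A$ and a fresh ciphertext. Only $w$ is shared.

*Step 2: Sampling the sign.* For a real function $\psi$ on $\mathbb F_2^K$, let $(\mathcal N\psi)(u)=E_e\,\psi(u+e)$, where $e$ has independent noise bits of rate $\eta$. If $\mathcal S_j$ flips the $j$th coordinate of the argument, then
$$\mathcal N^{-1}=\prod_{j=1}^K\Big(\mathrm{Id}+\frac{\eta}{1-2\eta}(\mathrm{Id}-\mathcal S_j)\Big).$$
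This operator preserves the mean of $\psi$, is computable in polynomial time, and satisfies
$$\|\mathcal N^{-1}\psi-\psi\|_\infty\le\big((1-2\eta)^{-K}-1\big)\|\psi\|_\infty=o(1)\,\|\psi\|_\infty.\tag{6}$$

Put $\tilde\pi_\sigma=\mathcal N^{-1}\pi_\sigma$. By (4) and (6), for large $d$ the two functions $\tilde\pi_\sigma$ are nonnegative and their sum is at most 1.

From $K$ LPN samples we obtain a uniform $A$ and the vector $\tilde u=Aw+e$. Accept with sign $\sigma$ with probability $\tilde\pi_\sigma(\tilde u)$, and otherwise reject. Given $A$ and $w$, the sign $\sigma$ is produced with probability exactly $(\mathcal N\tilde\pi_\sigma)(Aw)=\pi_\sigma(Aw)$.

*Step 3: Sampling the ciphertext.* Given $A$, $w$ and $\sigma$, the label should have the distribution
$$p(y\mid u,\sigma)=\frac{\kappa(y,u)\phi_\sigma(y)}{n\,\pi_\sigma(u)}\qquad\text{at }u=Aw.$$
We do not know $Aw$. Instead we draw a table $F:\mathbb F_2^K\to[n]$ with independent entries $F(u)\sim p(\cdot\mid u,\sigma)$. We then encrypt $F(Aw)$ without learning it.

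Choose a uniform $\xi\in\mathbb F_2^K$ and uniform tables $B_1,\dots,B_K:\mathbb F_2^K\to\mathbb F_2^n$. Define
$$v=Aw+\xi,\qquad T(u)=\mathbf 1_{F(u+\xi)}+\sum_{j=1}^K(u+v)_j\,B_j(u),$$
where $(u+v)_j$ denotes the $j$th bit. Given $A$, $w$ and $F$, the vector $v$ is uniform and $T(v)=\mathbf 1_{F(Aw)}$. For $u\ne v$, some coefficient $(u+v)_j$ equals 1, so the remaining entries of $T$ are independent and uniform. Hence $(v,T)$ is a correctly distributed encoding of $F(Aw)$.

For fixed $A$, $F$, $\xi$ and $B_1,\dots,B_K$, every bit of $(v,T)$ is an affine function of $w$. We can therefore compute a matrix $G$ and a vector $b$ such that $\operatorname{rep}(v,T)=Gw+b$. Take $Md$ new LPN samples $(C_0,t_0)$, so that $t_0=C_0w+e$, and output
$$C=C_0+G,\qquad t=t_0+b.$$
The matrix $C$ is uniform and independent of the other choices, and $t=Cw+e+\operatorname{rep}(v,T)$. This is a correctly distributed ciphertext. Together with a uniform index $r$, Steps 2 and 3 simulate a fresh trial exactly.

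*Step 4: The test.* Run the algorithm on simulated examples to obtain $h$. Draw a new pair $(A,\tilde u)$ as in Step 2. Form $x$ from a uniform index, this $A$, and a ciphertext produced by Step 3 with the constant table $F\equiv i$. Compute
$$\Gamma_i=\big(\mathcal N^{-1}\kappa(i,\cdot)\big)(\tilde u)\cdot h(x).$$
By (6), $\Gamma_i\in[-1,1]$ for large $d$. The string $x$ does not depend on the noise in $\tilde u$, so
$$E\,\Gamma_i=E[\kappa(i,Aw)\,h(x)].$$
By Step 1, this is the expectation in (5), up to a negligible term.

Now replace all LPN samples by uniform strings. The change in $E\,\Gamma_i$ is negligible, since otherwise accepting with probability $(1+\Gamma_i)/2$ would break LPN. After the replacement, $x$ and $\tilde u$ are uniform and independent of each other and of $h$. Since $\mathcal N^{-1}$ preserves means, $E\,\Gamma_i=\frac14E\,h(x)$, which does not depend on $i$.

Thus the $n$ probabilities $\Pr[h(x)=1,\ y=i]$ differ negligibly from one another. Their sum is $\Pr[h(x)=1]$, and the theorem follows. ∎

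The hard distribution can also be made efficiently samplable. LPN implies the existence of pseudorandom functions (Håstad *et al.* 1999; Goldreich, Goldwasser, & Micali 1986). Generate the random bits for index $r$ as the sum of a pseudorandom function and an independently chosen $m$-wise independent function of $r$. Lemma 1 uses only $m$-wise independence. The unconditioned experiment in Step 1 runs in polynomial time given access to these bits, so replacing them by truly random bits changes its outcome negligibly.

## Optimality of Weighted One-Against-All

Combining the three theorems gives the results announced in the introduction.

**Theorem 4.** (The cost of a small error ratio) *Assume LPN. Let $1\le s<n$, and let $\mathcal E$ consist of all sets of $s$ labels.*

1. *WOA, with the learners of Theorem 2, learns $\mathcal C^{\mathcal E}$ in polynomial time under every realizable distribution.*
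2. *Suppose all questions of a reduction are $s$-dense, and its classifiers are trained in polynomial time, separately or jointly, on independent examples from the distributions $D^*_{\phi^j}$. Then its expected multiclass error on $D^*$ is $1-\frac1n$, up to a negligible term.*
3. *Suppose a reduction has finite error ratio $\rho$, and each $h_j$ is trained in polynomial time on examples from $D^*_{\phi^j}$ alone. Then, up to a negligible term,*
$$E\big[\rho\,\epsilon(h,D^*)\big]\ \ge\ \max\left\{\frac{\rho_s-\rho}{\nu_s+1},\ 1-2\sqrt{\rho/\nu_s}\right\}.$$

*The expectations include the choice of a random good instance.*

*Proof.* Every singleton lies in a member of $\mathcal E$. By Theorem 2, each question of WOA can be learned to error $\varepsilon/\rho_1$, which gives multiclass error at most $\varepsilon$.

For the second part, apply Theorem 3 to $I((h_1(x),\dots,h_L(x))=v)$ for each $v\in\{\pm1\}^L$. Up to a negligible term, the label is uniform and independent of the decoder's input.

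For the third part, apply Theorem 3 to the learner for a single dense question $\phi^j$. Up to a negligible term, its expected importance-weighted error is
$$\sum_\sigma\Pr[h_j(x)=\sigma]\,W_{-\sigma}(\phi^j)\ \ge\ \min_\sigma W_\sigma(\phi^j).\tag{7}$$
By (G2), the denominator of $\epsilon(h,D^*)$ is negligibly far from its value under uniform labels. Summing (7) over the dense questions gives $E\,\epsilon(h,D^*)\ge\mu_s$, up to a negligible term. Now apply Theorem 1. ∎

Part 3 treats each learner separately, so it allows the different training sets to come from the same multiclass sample. With $s=1$ and $n\ge4$, part 2 covers every balanced output code.

Say that a reduction is *safe* for a concept class if all of its questions are easy for that class. We can now determine exactly how small the error ratio of a safe reduction can be.

**Theorem 5.** (Optimal safe reductions) *Assume LPN.*

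1. *A reduction is safe for every class whose one-against-all questions are easy if and only if each of its questions has a side with one label. The least error ratio of such a reduction is $\frac{(n-1)(n+2)}{2n}$, and WOA attains it.*
2. *A reduction is safe for every efficiently learnable class if and only if each of its questions has one label on each side. The least error ratio of such a reduction is $n-1$, and the all-pairs reduction attains it.*

*Proof.* A 1-sparse question is obtained from a one-against-all question by deleting labels and changing importances, so it inherits easiness. Conversely, let $\mathcal E$ be the family of singletons. By Theorem 2, all one-against-all questions are easy for $\mathcal C^{\mathcal E}$. By (7), no 1-dense question is easy.

A reduction with only 1-sparse questions has $\mu_1=0$. Theorem 1 then gives $\rho\ge\rho_1=\frac{(n-1)(n+2)}{2n}$, which matches the bound for WOA.

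For the second part, a question with one label on each side can be solved by running the multiclass learner. Now consider any other question $\phi$. If it has a side with one label, call that label $i$; otherwise choose $i$ arbitrarily. Let $\mathcal E=\{\{y\}:y\ne i\}$. Neither side of $\phi$ lies in a member of $\mathcal E$, so Theorem 3 again gives (7), and $\phi$ is not easy.

This class is nevertheless efficiently learnable. Run the learner from Theorem 2 with default prediction $i$, storing each mistaken example with its label. Call LIST-DECODE once some label has $nm$ stored examples, and then predict with $\operatorname{Dec}_{w'}$ for the remaining candidates $w'$. This makes at most $n^2m+d^k$ mistakes.

It remains to compute the best ratio for pairwise questions. Draw distinct labels $y$ and $y'$ uniformly, and let $y$ be the true label. Let $y'$ win all of its comparisons, and let $y$ win all of its remaining ones. These answers would have zero binary error if the label were $y'$, so a decoder with finite ratio must output $y'$. The multiclass error is then 1, while the average binary error is $\frac1{n-1}$. Hence $\rho\ge n-1$.

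The all-pairs reduction outputs a label that wins all its comparisons whenever there is one. It errs only if one of the $n-1$ comparisons involving the true label is wrong, so it attains this bound. ∎

## Discussion

**Summary** Under LPN, no nonadaptive reduction can improve on the error ratio of WOA without creating hard binary problems from some problem on which WOA succeeds. A single construction witnesses this for all such reductions. On it, WOA reaches arbitrarily small error, while dense output codes trained on independent samples do no better than guessing.

**Scope** The results are asymptotic in $d$ for fixed $n$. The separation is superpolynomial but not exponential, since each domain has at most $n2^\lambda$ points. The ratio bounds concern nonadaptive reductions: adaptive ones can achieve a constant regret ratio using pairwise comparisons (Beygelzimer, Langford, & Ravikumar 2009). Separate training is needed in part 3 of Theorem 4, because a learner that also sees examples from a sparse question can recover the secret from them. Finally, our concept class is built for the purpose. We do not know whether a familiar class, such as linear classifiers, shows the same simultaneous hardness.
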